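# EVERY COMPACT CONNECTED PL MANIFOLD IS HOMEOMORPHIC TO A CHEBYSHEV SET FOR A GENERALIZED PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebbi, Altwaijry and Xu extended the generalized projection to nonsmooth Banach spaces. We ask onto which sets, convex or not, this projection is everywhere defined and single-valued. In finite dimensions such Chebyshev sets are contractible for the metric projection, and convex for the generalized projection of a smooth, strictly convex norm. We prove that every compact connected PL manifold, with or without boundary, is homeomorphic to a Chebyshev set for the generalized projection of some finite-dimensional strictly convex space. Hence a finite complex has the homotopy type of such a set if and only if it is connected. We also prove that a uniformly convex space is smooth if and only if its approximatively compact Chebyshev sets are convex, and that every nonsmooth strictly convex plane contains a Chebyshev Jordan curve.

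**Key Words and Phrases:** Generalized projection, Chebyshev set, Bregman distance, duality map, nonsmooth Banach space, pseudomanifold.

**2020 Mathematics Subject Classification:** 41A65, 46B20, 47H05, 52A21, 57Q15.

## 1. Introduction

Let $X$ be a real uniformly convex Banach space with dual $X^*$ and normalized duality map $J$. Several algorithms for monotone inclusions in $X$ require, at each step, the solution of a problem
$$\min_{x\in C}\psi(x,y),\qquad \psi(x,y)=\tfrac12\|x\|^2+\max_{j\in Jy}\langle x,-j\rangle+\tfrac12\|y\|^2. \tag{1.1}$$
If $X$ is smooth, the maximum is superfluous and (1.1) defines Alber's generalized projection [1, 9]. Chebbi, Altwaijry and Xu [6] inserted the maximum in order to run a proximal point algorithm without smoothness. They showed that (1.1) has a unique solution $Q_Cy$ whenever $C$ is nonempty, closed and convex.

Their algorithm, however, is built from sets that need not be convex (see Subsection 3.3). One is thus led to ask for which sets $Q_C$ exists. We call a nonempty closed set $C$ a *$\psi$-Chebyshev set* if (1.1) has exactly one solution for every $y\in X$. For smooth norms in finite dimensions, the answer is a special case of a theorem on Bregman distances.

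**Theorem 1.1.** (Bauschke, Wang, Ye and Yuan [3, Theorem 4.7].) *In a finite-dimensional, smooth and strictly convex space, every $\psi$-Chebyshev set is convex.*

For the metric projection, convexity can fail without smoothness. But the metric projection onto a Chebyshev set of a finite-dimensional space is always continuous, so the set is still contractible. This suggests two questions, which seem not to have been studied for nonsmooth norms:

1. In which spaces must $\psi$-Chebyshev sets be convex?
2. What topology can a nonconvex $\psi$-Chebyshev set have?

We answer the first question for approximatively compact sets, and hence for all sets in finite dimensions: convexity is forced exactly when $X$ is smooth. Every nonsmooth uniformly convex space even contains a bounded counterexample (Theorem 4.3), which is not so for the metric projection.

The answer to the second question has no counterpart for metric projections. In finite dimensions a $\psi$-Chebyshev set is path connected (Proposition 4.2), but it need not be contractible. Every nonsmooth strictly convex plane contains a $\psi$-Chebyshev Jordan curve (Theorem 4.4). Our main result is that every compact connected PL manifold with a triangulation on $n$ vertices is homeomorphic to a $\psi$-Chebyshev set in a suitable strictly convex space of dimension $n+1$ (Theorem 4.10). Connectedness is therefore the only restriction on the homotopy type among finite complexes (Corollary 4.11).

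## 2. Preliminaries

2.1. **The duality map and the function $\psi$.** Throughout, $X$ is uniformly convex. In finite dimensions this is the same as strictly convex. Put
$$f(x)=\tfrac12\|x\|^2,\qquad \tau(x,y)=\max_{j\in Jy}\langle x,-j\rangle ,$$
so that $\psi(x,y)=f(x)+\tau(x,y)+f(y)$. This is the upper Bregman distance of $f$ in the sense of Kiwiel [11]. We use the following standard facts [7].

- $J=\partial f$ is monotone and homogeneous, and its range is $X^*$.
- $Jy\cap Jy'=\emptyset$ if $y\ne y'$, and $X$ is smooth if and only if $J$ is single-valued.
- If $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$, then $x_n\to x$.

**Proposition 2.1.** (Cf. [6, Lemma 4.1 and Proposition 4.2].) *Let $y\in X$.*

(i) *$\psi(\cdot,y)$ is continuous and strictly convex, $\psi(y,y)=0$, and $\psi(x,y)\ge\frac12(\|x\|-\|y\|)^2$.*

(ii) *$\tau(\cdot,y)$ is sublinear, $|\tau(x,y)|\le\|x\|\|y\|$, and $\tau(x,ty)=t\tau(x,y)$ for $t\ge0$.*

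(iii) *The subdifferential of $\tau(\cdot,y)$ at $x$ is $\{-j: j\in Jy,\ \langle x,-j\rangle=\tau(x,y)\}$.*

**Definition 2.2.** A $\psi$-Chebyshev set $C$ is *approximatively compact* if, for each $y\in X$, every minimizing sequence of (1.1) converges in norm to $Q_Cy$.

In finite dimensions this is automatic, by Proposition 2.1(i).

2.2. **Pseudomanifolds.** We regard a finite simplicial complex $M$ as a family of nonempty sets of vertices, called faces, and write $|M|$ for its realization. A *chain* is a family of nonempty sets totally ordered by inclusion.

Fix $d\ge1$. Faces with $d+1$ vertices are called facets, and faces with $d$ vertices are called ridges. The complex is a *$d$-pseudomanifold* if

- every face lies in a facet;
- every ridge lies in at most two facets;
- the graph whose nodes are the facets, and whose edges are the shared ridges, is connected.

Every triangulation of a compact connected PL $d$-manifold, with or without boundary, is a $d$-pseudomanifold.

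Choose a spanning tree of this graph. Let $\mathcal T$ consist of all facets and of the ridges that are edges of the tree. Let $\mathcal R$ be the nonempty family of remaining faces. Every face containing a member of $\mathcal T$ belongs to $\mathcal T$, and
$$\#\xi\le d\le\#w\qquad(\xi\in\mathcal R,\ w\in\mathcal T). \tag{2.1}$$

Each point of $|M|$ is uniquely a convex combination $\sum a_\xi\hat\xi$ of barycenters whose support $\{\xi:a_\xi>0\}$ is a chain. The points supported in $\mathcal T$ form a copy $T$ of the spanning tree. The following fact is classical.

**Lemma 2.3.** *The space $|M|/T$ obtained by collapsing $T$ to a point is homeomorphic to $|M|$.*

*Proof.* The relative interiors of the faces in $\mathcal T$ make up an open subset of $|M|$ which contains $T$ and is a PL $d$-manifold without boundary. Since $T$ is collapsible, its regular neighbourhoods there are $d$-balls [14, Corollary 3.27]. Thus $T$ is cellular: it is the intersection of a sequence of balls, each in the interior of the preceding one. By [5, Theorem 1], the first ball has a continuous surjection onto itself which fixes its boundary and whose only nontrivial fibre is $T$. Extend this map by the identity. □

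## 3. Existing results on Chebyshev sets

3.1. **Metric projections.** Bunt and Motzkin showed that Chebyshev sets in Euclidean spaces are convex; see the survey [16]. Efimov and Stechkin [8] proved the same for approximatively compact Chebyshev sets in smooth uniformly convex spaces. A recent preprint [17] constructs nonconvex Chebyshev sets in Hilbert space, so some such hypothesis is needed in infinite dimensions. For bounded sets in finite dimensions the exact condition is known.

**Theorem 3.1.** (Tsar'kov [15].) *In a finite-dimensional normed space, all bounded Chebyshev sets for the metric projection are convex if and only if the extreme points of the dual ball are dense in the dual sphere.*

In dimension three or more, this condition does not imply smoothness.

3.2. **Bregman projections.** Theorem 1.1 is proved in [3] for supercoercive Legendre functions. Li, Song and Yao [12] obtained convexity theorems in Banach spaces under differentiability and compactness hypotheses. If one minimizes over the second argument of the Bregman distance, nonconvex Chebyshev sets do occur. For a smooth, strictly convex norm in finite dimensions, however, they are homeomorphic to convex sets [3, Theorem 7.3]. Khan, Li and Reich [10] consider Chebyshev sets for a different, set-valued extension of the generalized projection to general Banach spaces.

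3.3. **Nonconvex sets in the algorithm of Chebbi, Altwaijry and Xu.** The iteration in [6, (4.10)–(4.12)] is $x_{n+1}=Q_{W_n\cap H_n}x_0$, where $H_n$ is a half-space. For $x_0=0$, the other set is
$$W_n=\bigcup_{j\in Jx_n}\{z\in X:\langle z-x_n,j\rangle\ge0\}.$$
If $Jx_n$ is not a singleton, then $W_n$ contains two half-spaces with linearly independent normals. Its convex hull is then $X$, although $0\notin W_n$. So $W_n$ is not convex at such a step.

## 4. Chebyshev sets in nonsmooth spaces

4.1. **Connectedness and convexity.** The map $Q_C$ may be discontinuous, but it is stable under the following perturbations.

**Lemma 4.1.** *Let $C$ be an approximatively compact $\psi$-Chebyshev set. Suppose $x_n$ minimizes $\psi(\cdot,y)+h_n$ over $C$, where $|h_n(x)|\le\varepsilon_n\|x\|$ and $\varepsilon_n\to0$. Then $x_n\to Q_Cy$.*

*Proof.* With $q=Q_Cy$ we have $\psi(x_n,y)\le\psi(q,y)+\varepsilon_n(\|x_n\|+\|q\|)$. By Proposition 2.1(i), the sequence is bounded. It is therefore minimizing. □

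**Proposition 4.2.** *Every approximatively compact $\psi$-Chebyshev set is path connected.*

*Proof.* Let $y\in C$. By Proposition 2.1(ii) and Lemma 4.1, the map $t\mapsto Q_C(ty)$ is continuous on $[0,1]$. It joins $Q_C0$ to $Q_Cy=y$. □

The implication (i)⇒(ii) below is essentially known [3, 12], and its proof uses the conjugate-function method of Asplund [2]. The converse is new.

**Theorem 4.3.** *For a uniformly convex Banach space $X$, the following are equivalent:*

(i) *$X$ is smooth;*

(ii) *every approximatively compact $\psi$-Chebyshev set is convex;*

(iii) *every bounded approximatively compact $\psi$-Chebyshev set is convex.*

*Proof.* (i)⇒(ii). Since $J$ is single-valued and onto, for each $j\in X^*$ the supremum
$$g(j)=\sup_{x\in C}\,[\langle x,j\rangle-f(x)]$$
is attained at a unique point $x(j)$. If $x\in\partial g(j)$, $k\in X^*$ and $s>0$, then
$$s\langle x,k\rangle\le g(j+sk)-g(j)\le s\langle x(j+sk),k\rangle .$$
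Divide by $s$ and let $s\downarrow0$. Lemma 4.1 gives $\langle x-x(j),k\rangle\le0$ for all $k$, so $x=x(j)$. Hence $\operatorname{dom}\partial g^*\subset C$.

By the Brøndsted–Rockafellar theorem [4], $\operatorname{dom}\partial g^*$ is dense in $\operatorname{dom}g^*$. The latter set is convex and contains $C$. As $C$ is closed, it is convex.

(ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose $X$ is not smooth. Choose a unit vector $y_0$ and $\nu,e\in X^*$ with $e\ne0$ and $\nu\pm e\in Jy_0$. Choose $a\in X$ with $e\in Ja$, and set
$$\ell(x)=\langle x,e\rangle+\langle x-a,\nu\rangle,\qquad H=\{x:\langle x-a,\nu\rangle\le0\},\qquad U=\{x\in H:f(x)<\ell(x)\}.$$
On $U$ we have $f(x)<\langle x,e\rangle$, and therefore
$$\langle x,e\rangle>0,\qquad \|x\|<2\|e\|\qquad(x\in U). \tag{4.1}$$
Let $D=\{x\in H:\|x\|\le2\|e\|\}$ and $C=D\setminus U$. The set $C$ is closed and bounded. Since $\ell(a)=\|e\|^2=2f(a)$, we have $a\in U$. A line through $a$ in the boundary of $H$ meets the sphere $\|x\|=2\|e\|$ on both sides of $a$, at points of $C$. So $C$ is not convex.

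Fix $y\in X$. The continuous convex function $G=\max\{f,\ell\}+\tau(\cdot,y)$ attains its minimum on $D$. Suppose that a minimizer $x$ lies in $U$. Then $x$ is a local minimizer of $\ell+\tau(\cdot,y)$ on $H$. By Proposition 2.1(iii), there is $t\ge1$ such that
$$j:=e+t\nu\in Jy,\qquad \langle x,-j\rangle=\tau(x,y).$$
Now $t\nu\pm e\in J(ty_0)$. Hence $y=ty_0$, and $j-2e\in Jy$. This gives $\tau(x,y)\ge\langle x,-j\rangle+2\langle x,e\rangle$, contrary to (4.1).

The minimizers of $G$ on $D$ thus form a convex subset of $C$. On $C$, the function $G$ agrees with the strictly convex function $f+\tau(\cdot,y)$. So there is just one minimizer $q$, and it is the unique solution of (1.1).

A minimizing sequence $\{x_n\}$ of (1.1) is also minimizing for $G$ on $D$, so $x_n\rightharpoonup q$. Both $f$ and $\tau(\cdot,y)$ are weakly lower semicontinuous, and their sum converges along the sequence to its value at $q$. Hence $\|x_n\|\to\|q\|$ and $x_n\to q$. Thus (iii) fails. □

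4.2. **Jordan curves.** In the plane, a single nonsmooth point already destroys contractibility.

**Theorem 4.4.** *A two-dimensional strictly convex space contains a $\psi$-Chebyshev Jordan curve if and only if it is not smooth.*

*Proof.* Necessity follows from Theorem 1.1. For sufficiency, let $y_0$ be a unit vector with $Jy_0=[\nu-e,\nu+e]$ and $e\neq0$. Then $\langle y_0,\nu\rangle=1$ and $\langle y_0,e\rangle=0$. Define $b_\pm$ by $\langle b_\pm,\nu\rangle=1$ and $\langle b_\pm,e\rangle=\pm1$, and put $K=\max\|b_\pm\|\ge2$. Then
$$r+2z\le\|ry_0+zb_\pm\|\le r+Kz\qquad(r,z\ge0). \tag{4.2}$$
Set
$$\varepsilon_-=\min\{\tfrac1{12},\tfrac1K\},\qquad \varepsilon_+=(1-\tfrac1{4K})\varepsilon_-,\qquad h_\pm(r)=r+\varepsilon_\pm(r-1)(3-r).$$
Each $h_\pm$ is a concave increasing map of $[1,3]$ onto itself, and $h_\pm^2$ is strictly convex there.

By (4.2) and convexity, the norm in (4.2) is strictly increasing in $z$. So for $r\in[1,3]$ there is a unique $z_\pm(r)\ge0$ such that $x_\pm(r)=ry_0+z_\pm(r)b_\pm$ has norm $h_\pm(r)$. Moreover,
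$$(h_\pm(r)-r)/K\le z_\pm(r)\le(h_\pm(r)-r)/2\le\varepsilon_-/2 .$$
For $1<r<3$ it follows that
$$0<f(x_-(r))-f(x_+(r))\le3\,(h_-(r)-h_+(r))\le\tfrac34z_-(r). \tag{4.3}$$

The two sets $B_\pm=\{ry_0+zb_\pm:1\le r\le3,\ 0\le z\le z_\pm(r)\}$ are convex, because $h_\pm$ is concave. They share the segment $[y_0,3y_0]$ and lie in the strip $1\le\langle x,\nu\rangle\le3$. Their union $B$ is therefore a convex body. Its boundary $\Gamma$ is the union of the two arcs $x_\pm([1,3])$. We show that $\Gamma$ is $\psi$-Chebyshev.

If $y\notin\operatorname{int}B$, then $Q_By\in\Gamma$, since an interior minimizer would equal $y$. So let $y=r_0y_0+z_0b_\sigma\in\operatorname{int}B$, where $z_0\ge0$, $\sigma\in\{+,-\}$, and $\sigma=+$ if $z_0=0$. We claim that
$$\psi(x_\sigma(r),y)<\psi(x_{-\sigma}(r),y)\quad(1<r<3),\qquad \langle b_\sigma,j\rangle\ge0\quad(j\in Jy). \tag{4.4}$$

If $z_0=0$, then $Jy=r_0[\nu-e,\nu+e]$ and $\tau(x_\pm(r),y)=-r_0r$, so the claim follows from (4.3).

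If $z_0>0$, write $j\in Jy$ as $j=t\nu+\sigma\mu e$. We have
$$\|y\|^2=\langle y,j\rangle\le r_0t+Kz_0\|y\|,\qquad Kz_0\le\tfrac12,\qquad 1\le r_0\le\|y\|,$$
whence $t\ge\frac12$. Monotonicity of $J$, applied with $t(\nu+\sigma e)\in J(ty_0)$, gives $z_0(\mu-t)\ge0$. Thus $\langle b_\sigma,j\rangle=t+\mu\ge1$ and $\langle b_{-\sigma},j\rangle=t-\mu\le0$. Consequently
$$\tau(x_\sigma(r),y)\le\tau(x_{-\sigma}(r),y)-z_\sigma(r),$$
and (4.4) again follows from (4.3).

By (4.4), all minimizers on $\Gamma$ lie on the arc $x_\sigma$. Suppose that $x_\sigma(r)$ and $x_\sigma(r')$ are distinct minimizers. Since $B_\sigma$ is convex, the point $\bar x=x_\sigma(\frac{r+r'}2)$ is their midpoint plus a nonnegative multiple of $b_\sigma$. By (4.4), $\tau(\bar x,y)$ is at most the average of the values of $\tau(\cdot,y)$ at the two minimizers. By strict convexity of $h_\sigma^2$, $f(\bar x)$ is strictly less than the corresponding average. This contradicts minimality. □

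4.3. **A space adapted to chains.** We now construct the space of the main theorem. Its norm is close to a polyhedral norm whose subgradients select a chain of faces greedily. The link between chains, rearrangements and greedy choices is classical; see [13].

Fix a set $V$ with $n$ elements. Let $\mathcal E\subset\mathbb R^V$ be the set of vectors whose entries have the moduli $8^{-1},\dots,8^{-n}$, in any order and with any signs. Define the Lorentz norm
$$\kappa(z)=\max_{\zeta\in\mathcal E}\langle z,\zeta\rangle=\sum_{i=1}^n8^{-i}z_i^*,$$
where $z^*$ is the decreasing rearrangement of $(|z_v|)_{v\in V}$. For $u\in\mathbb R^V$ let $\mathcal E(u)=\{\zeta\in\mathcal E:\langle u,\zeta\rangle=\kappa(u)\}$, so that $\partial\kappa(u)=\operatorname{conv}\mathcal E(u)$. For a nonempty $\xi\subset V$ with indicator vector $1_\xi$, put
$$\gamma_\xi(u)=\max_{\zeta\in\mathcal E(u)}\big[\kappa(1_\xi)-\langle1_\xi,\zeta\rangle\big].$$
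Since $\kappa(1_\xi)=\sum_{i\le\#\xi}8^{-i}<\frac17$, we have $0\le\gamma_\xi(u)<\frac27$.

**Lemma 4.5.** *The sets $\xi$ with $\gamma_\xi(u)=0$ form a chain. If $\gamma_\xi(u)=0$ and $k=\#\xi$, then*

(i) *$\gamma_w(u)\le\frac27\,8^{-k}$ whenever $w\supset\xi$;*

(ii) *$\gamma_w(u)\ge\frac78\,8^{-k}$ whenever $w\not\supset\xi$ and $\#w\ge k$.*

*Proof.* If $\gamma_\xi(u)=0$, then the entries on $\xi$ of every $\zeta\in\mathcal E(u)$ are exactly $8^{-1},\dots,8^{-k}$. Fixing one $\zeta$ shows that such sets are nested.

In case (i), the first $k$ terms cancel, so $\kappa(1_w)-\langle1_w,\zeta\rangle\le2\sum_{i>k}8^{-i}$.

In case (ii), the entries of $\zeta$ on $w$ omit one of the $k$ largest moduli. Hence $\langle1_w,\zeta\rangle\le\kappa(1_w)-8^{-k}+8^{-k-1}$. □

Only finitely many sets $\mathcal E(u)$ occur. By avoiding finitely many hyperplanes, we can therefore choose numbers $\lambda_\xi\in[1,\frac32]$ such that the *costs* $c_\xi(u)=\lambda_\xi\gamma_\xi(u)\in[0,\frac12)$ satisfy, for all $u$,
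$$\xi\ne w\ \text{ and }\ c_\xi(u)=c_w(u)\quad\Longrightarrow\quad c_\xi(u)=0. \tag{4.5}$$
Let $g\in(0,\frac14]$ be a lower bound for all nonzero numbers $|c_\xi(u)-c_w(u)|$, and put
$$\eta=g/2,\qquad\delta=g/20 .$$

On $\mathbb R\times\mathbb R^V$ let $N(s,z)=|s|+\kappa(z)$, and fix an inner product norm $|\cdot|$ with $|x|\le N(x)$. Let $X_n$ be this space with the strictly convex norm
$$\|x\|=\big(N(x)^2+\delta|x|^2\big)^{1/2}.$$
Its duality map is the sum of $N(y)\partial N(y)$ and the gradient of $\frac\delta2|y|^2$. Hence
$$\psi(x,y)=\tfrac12N(x)^2-t\,m_y(x)+\tfrac12t^2+\tfrac\delta2|x-y|^2, \tag{4.6}$$
where
$$t=N(y),\qquad m_y(x)=\min_{\zeta\in\partial N(y)}\langle x,\zeta\rangle .$$
Finally, for nonempty $\xi\subset V$, define
$$p_\xi=\big(1-\kappa(\lambda_\xi1_\xi),\ \lambda_\xi1_\xi\big).$$
Since $\kappa(\lambda_\xi1_\xi)<\frac14$, we have $N(p_\xi)=1$.

**Lemma 4.6.** *Let $y=(s,u)\in X_n$.*

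(i) *For every chain $S$, the functions $N$ and $m_y$ are linear on the cone generated by $\{p_\xi:\xi\in S\}$.*

(ii) *If $s>0$, then $m_y(p_\xi)=1-c_\xi(u)$. If $s\le0$, then $m_y(p_\xi)\le-\frac12$.*

*Proof.* (i) Consider the arrangement of hyperplanes defined by the first coordinate and by the functionals $z_v$ and $z_v\pm z_{v'}$. The norm $N$ is linear on each closed chamber. Since $S$ is a chain, none of these functionals takes both a positive and a negative value on $\{p_\xi:\xi\in S\}$. These points therefore lie in one closed chamber, which proves the assertion for $N$.

For small $\theta>0$ the same is true of the set $\{y\}\cup\{y-\theta p_\xi:\xi\in S\}$. Indeed, a functional that does not vanish at $y$ keeps its sign on this set, and the other functionals have just been dealt with. Thus $N$ is linear on the convex hull of this set. In terms of directional derivatives $m_y(x)=-N'(y;-x)$, so $m_y$ is linear on the cone.

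(ii) If $s>0$, then $\partial N(y)=\{1\}\times\partial\kappa(u)$, which gives the formula. If $s\le0$, then $\partial N(y)$ contains $(-1,\zeta)$ for $\zeta\in\mathcal E(u)$. Hence $m_y(p_\xi)\le-1+2\kappa(\lambda_\xi1_\xi)\le-\frac12$. □

4.4. **The set and its Chebyshev property.** Let $M$ be a $d$-pseudomanifold whose vertices lie in $V$, and let $\mathcal T$, $\mathcal R$ and $T$ be as in Subsection 2.2. Define $C\subset X_n$ to be the set of all points
$$x=\sum_{\xi\in M}\alpha_\xi p_\xi$$
such that the coefficients are nonnegative, their support is a chain, and
$$\rho:=\sum_{\xi\in\mathcal R}\alpha_\xi\le1,\qquad\sum_{w\in\mathcal T}\alpha_w=\eta\rho(1-\rho). \tag{4.7}$$
The component of $x$ in $\mathbb R^V$ determines the coefficients: its nonempty superlevel sets at positive levels give the chain, and the gaps between its values give the numbers $\alpha_\xi\lambda_\xi$. By Lemma 4.6(i),
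$$N(x)=\rho+\eta\rho(1-\rho)\le1. \tag{4.8}$$

**Lemma 4.7.** *The set $C$ is compact, contains $0$, and is homeomorphic to $|M|$.*

*Proof.* Consider the continuous map
$$\sum_{\xi\in M} a_\xi\hat\xi\ \longmapsto\ \sum_{\xi\in\mathcal R}a_\xi p_\xi+\eta\rho\sum_{w\in\mathcal T}a_wp_w,\qquad\rho=\sum_{\xi\in\mathcal R}a_\xi .$$
It takes $|M|$ onto $C$, and the preimage of $0$ is $T=\{\rho=0\}$. By uniqueness of the coefficients, it is injective off $T$. So $C$ is homeomorphic to $|M|/T$, and Lemma 2.3 applies. □

For $u\in\mathbb R^V$, let $\mathcal R_u$ be the family of faces of least cost in $\mathcal R$. Call $w\in\mathcal T$ *eligible* if it contains a member of $\mathcal R_u$. Eligible faces exist, because all facets belong to $\mathcal T$. Let $\mathcal T_u$ be the family of eligible faces of least cost.

**Lemma 4.8.** *The family $S_u=\mathcal R_u\cup\mathcal T_u$ is a chain.*

*Proof.* By (4.5), each of $\mathcal R_u$ and $\mathcal T_u$ is either a singleton or consists of faces of cost zero. By Lemma 4.5, each is a chain. Let $\xi$ be the largest member of $\mathcal R_u$. It remains to show that every member of $\mathcal T_u$ contains $\xi$.

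If $\mathcal R_u=\{\xi\}$, this holds by definition. Otherwise $\gamma_\xi(u)=0$; let $k=\#\xi$. A facet containing $\xi$ is eligible and costs at most $\frac37\,8^{-k}$, by Lemma 4.5(i). A face of $\mathcal T$ not containing $\xi$ costs at least $\frac78\,8^{-k}$, by (2.1) and Lemma 4.5(ii). So it does not belong to $\mathcal T_u$. □

**Lemma 4.9.** *Let $y=(s,u)$ with $s>0$. Every minimizer of $\psi(\cdot,y)$ over $C$ has its coefficients supported in $S_u$.*

*Proof.* Let $x=\sum\alpha_\xi p_\xi$ be a minimizer, and let $t=N(y)>0$. From $\psi(x,y)\le\psi(0,y)$ and Proposition 2.1(i) we obtain
$$N(x)\le\|x\|\le2\|y\|\le3t.$$

Let $A$ be the sum of the coefficients over $\mathcal R\setminus\mathcal R_u$, and let $B$ be their sum over $\mathcal T\setminus\mathcal T_u$. Move the mass $A$ to one member of $\mathcal R_u$ and the mass $B$ to one member of $\mathcal T_u$. The sums in (4.7) do not change. By Lemma 4.8, the resulting point $x'$ belongs to $C$. Also $N(x')=N(x)$ and $N(x-x')\le2(A+B)$.

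By Lemma 4.6, $m_y(x')-m_y(x)$ equals the decrease of the total cost $\sum\alpha_\xi c_\xi(u)$. We claim that
$$m_y(x')-m_y(x)\ge\tfrac g2(A+B). \tag{4.9}$$

Suppose first that the support of $\alpha$ contains some $\xi\in\mathcal R_u$. Any $w\in\mathcal T$ in the support is comparable with $\xi$. It cannot be contained in $\xi$, since $\xi\notin\mathcal T$. So $w$ is eligible. Every unit of mass that is moved therefore lowers the cost by at least $g$, and (4.9) holds.

Otherwise $A=\rho$ and $B\le\eta A$. All costs lie in $[0,\frac12)$, so the decrease is at least $gA-\frac12B$. This is at least $\frac g2(A+B)$, because $\eta=g/2$ and $g\le1$. The claim is proved.

Both $|x-y|$ and $|x'-y|$ are at most $4t$. Hence (4.6) and (4.9) yield
$$\psi(x,y)-\psi(x',y)\ge\tfrac g2\,t(A+B)-4\delta t\,|x-x'|\ge\big(\tfrac g2-8\delta\big)\,t\,(A+B).$$
Since $8\delta<g/2$ and $x$ is a minimizer, $A=B=0$. □

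We can now prove the main theorem.

**Theorem 4.10.** *For every $n$ there is a strictly convex space $X_n$ of dimension $n+1$ in which every pseudomanifold with at most $n$ vertices is homeomorphic to a compact $\psi$-Chebyshev set.*

*Proof.* The space $X_n$ of Subsection 4.3 depends only on $n$. By Lemma 4.7, it suffices to show that, for each $y=(s,u)$, the function $\psi(\cdot,y)$ has at most one minimizer on $C$. Put $t=N(y)$.

Suppose $s\le0$. Lemma 4.6 gives $m_y(x)\le-\frac12N(x)$ on $C$. By (4.6),
$$\psi(x,y)-\psi(0,y)\ge\tfrac12N(x)^2+(\tfrac12-\delta)\,t\,N(x)\qquad(x\in C),$$
so $0$ is the only minimizer.

Suppose $s>0$, and let $x_1,x_2$ be minimizers, with minimum value $\psi_0$ and with parameters $\rho_1,\rho_2$ in (4.7). By Lemma 4.9, both lie in the cone generated by $\{p_\xi:\xi\in S_u\}$, on which $N$ and $m_y$ are linear. Choose $w\in\mathcal T_u$ and set
$$x'=\tfrac12(x_1+x_2),\qquad\theta=\tfrac\eta4(\rho_1-\rho_2)^2,\qquad\bar x=x'+\theta p_w .$$
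The coefficients of $\bar x$ are supported in $S_u$ and satisfy (4.7) with $\rho=\frac12(\rho_1+\rho_2)$. Thus $\bar x\in C$.

By (4.8), $|N(x_1)-N(x_2)|\ge(1-\eta)|\rho_1-\rho_2|$. So (4.6) gives
$$\psi(x',y)\le\psi_0-\tfrac18(1-\eta)^2(\rho_1-\rho_2)^2-\tfrac\delta8|x_1-x_2|^2. \tag{4.10}$$
On the other hand, $N(\bar x)\le1$, $m_y(p_w)\ge\frac12$, $|p_w|\le1$ and $|\bar x-y|\le1+t$. Estimating the three variable terms of (4.6) in turn, we find
$$\psi(\bar x,y)-\psi(x',y)\le\theta-\tfrac12t\theta+\delta(1+t)\theta\le2\theta=\tfrac\eta2(\rho_1-\rho_2)^2. \tag{4.11}$$
Since $\eta\le\frac18$, we have $4\eta\le(1-\eta)^2$. Adding (4.10) and (4.11) therefore gives
$$\psi_0\le\psi(\bar x,y)\le\psi_0-\tfrac\delta8|x_1-x_2|^2 .$$
Hence $x_1=x_2$. □

**Corollary 4.11.**

(i) *A nonempty compact PL manifold, with or without boundary, is homeomorphic to a $\psi$-Chebyshev set in some finite-dimensional strictly convex space if and only if it is connected. In particular, this holds for compact smooth manifolds.*

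(ii) *A nonempty finite simplicial complex is homotopy equivalent to a $\psi$-Chebyshev set in some finite-dimensional strictly convex space if and only if it is connected.*

*Proof.* Necessity in both parts is Proposition 4.2. Sufficiency in (i) is trivial for a point and follows from Theorem 4.10 in positive dimension. For (ii), embed the complex piecewise linearly in a Euclidean space. A regular neighbourhood is a compact connected PL manifold of the same homotopy type [14, Chapter 3], and (i) applies to it. □

**Remark 4.12.** The six-vertex triangulation of the real projective plane gives a $\psi$-Chebyshev projective plane in a seven-dimensional space. Whenever $C$ is not contractible, $Q_C$ is a discontinuous retraction, although it is continuous along every ray from the origin.

Two questions remain open. We do not know whether every compact connected polyhedron is homeomorphic to a $\psi$-Chebyshev set. Nor have we determined which nonsmooth spaces of dimension at least three contain a noncontractible one.

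## References

[1] Ya.I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type (A.G. Kartsatos, ed.), Dekker, New York, 1996, 15-50.

[2] E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc., **144**(1969), 235-240.

[3] H.H. Bauschke, X. Wang, J. Ye, X. Yuan, *Bregman distances and Chebyshev sets*, J. Approx. Theory, **159**(2009), 3-25.

[4] A. Brøndsted, R.T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., **16**(1965), 605-611.

[5] M. Brown, *A proof of the generalized Schoenflies theorem*, Bull. Amer. Math. Soc., **66**(1960), 74-76.

[6] S. Chebbi, N. Altwaijry, H.K. Xu, *A strongly convergent modification of the proximal point algorithm in nonsmooth Banach spaces*, Fixed Point Theory, **19**(2018), 107-122.

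[7] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, 1990.

[8] N.V. Efimov, S.B. Stechkin, *Approximative compactness and Chebyshev sets*, Dokl. Akad. Nauk SSSR, **140**(1961), 522-524.

[9] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13**(2003), 938-945.

[10] A.A. Khan, J. Li, S. Reich, *Generalized projections on general Banach spaces*, arXiv:2207.09317, 2022.

[11] K.C. Kiwiel, *Proximal minimization methods with generalized Bregman functions*, SIAM J. Control Optim., **35**(1997), 1142-1168.

[12] C. Li, W. Song, J.-C. Yao, *The Bregman distance, approximate compactness and convexity of Chebyshev sets in Banach spaces*, J. Approx. Theory, **162**(2010), 1128-1149.

[13] L. Lovász, *Submodular functions and convexity*, in: Mathematical Programming: The State of the Art, Springer, 1983, 235-257.

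[14] C.P. Rourke, B.J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer, 1972.

[15] I.G. Tsar'kov, *Bounded Chebyshev sets in finite-dimensional Banach spaces*, Math. Notes, **36**(1984), 530-537.

[16] L.P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys, **28**(1973), no. 6, 1-66.

[17] *Nonconvex Chebyshev sets in real Hilbert spaces*, preprint, arXiv:2612.13653, 2026.
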